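# Sharp error bounds for individual tuples under spectral filtering of perturbed data

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral filtering estimates private data by projecting additively perturbed tuples onto their leading principal components. The lower bound of Guo, Wu and Li for this attack concerns the whole table and vanishes on low rank data. We ask how much noise the filter must leave in one tuple, whatever the other tuples are. Suppose that the rank or the eigenvalue threshold is fixed in advance, and that the tuple's noise is independent of the other tuples. We prove that, along the principal subspace of the other tuples, the filter at most doubles any bound on the conditional density of the noise. The factor 2 is optimal and requires no eigengap, incoherence or rank assumption. In particular, under white Gaussian noise of variance $\sigma^2$, the rank $k$ filter recovers a given tuple within distance $r$ with probability at most $2\Pr(\sigma\chi_k\le r)$. We also obtain a bound for single entries, with optimal constant $1/4$, which covers discrete noise and all nonnegative nondecreasing filters. Both bounds follow from an exact diagonalization of the Jacobian of the filter.

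**Keywords** Privacy preserving · Spectral filtering · Anti-concentration · Rank-one update

## 1 Introduction

In additive randomization, the owner of an $m\times n$ table $U$ releases $\tilde U=U+V$, where $V$ is noise. An attacker can remove much of the noise by projecting the rows of $\tilde U$ onto the $k$ leading eigenvectors of $\tilde U^T\tilde U$ [10,11]. For the resulting estimate $\hat U$, Guo, Wu and Li [8] gave upper bounds on the error of the table and of a single tuple. As a guarantee for the owner, they gave the lower bound
$$\|\hat U-U\|_F\ge\|U_k-U\|_F,$$
where $U_k$ is the best rank $k$ approximation of $U$.

This guarantee does not involve the noise, and it is zero when $U$ has rank $k$. It is also a sum over individuals, so it allows any one of them to be recovered exactly. An individual who perturbs her tuple before submitting it needs a different statement: *how much of her own noise survives the filter, whatever everyone else submits?*

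If the projection were chosen without her tuple, exactly $k$ coordinates of her noise would survive. But her noise helps to choose the projection, which might therefore turn so as to cancel it. The usual remedy is to show that one tuple barely moves the principal subspace [1,7,16]. This needs an eigengap, which she cannot verify. Without a gap, one tuple can turn the subspace through almost a right angle.

In this paper we show that such rotations help the attacker only by a small universal factor, which we determine. The rank or threshold is fixed in advance, and the other tuples are arbitrary.

- Along the principal subspace of the other tuples, the filter shrinks volume by a factor of at most 2, in every dimension (Result 2). This bounds the probability of recovering a tuple under independent noise with bounded conditional density.
- Each estimated entry increases with its own noise at no less than $1/4$ of the rate it would have if the filter were computed from the other tuples (Result 3).
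- If the whole table carries white Gaussian noise and $m\ge n$, every tuple has mean squared error at least $k\sigma^2$ under the rank $k$ filter (Result 4).

None of the three constants can be improved. The bounds concern spectral filters, and we make no claim about attackers with side information.

Section 2 collects notation and known facts. Section 3 diagonalizes the Jacobian of the filter, Sect. 4 derives the bounds, and Sect. 5 gives the extremal examples. Section 6 compares with earlier work and Sect. 7 concludes.

## 2 Preliminaries

The table $U$ is deterministic. We single out one tuple and write it as a column vector. Table 1 lists the notation. We write $\|\cdot\|$ for the Euclidean or operator norm, $\omega_d$ for the volume of the unit ball of $\mathbb R^d$, and $\chi_d$ for the length of a standard Gaussian vector in $\mathbb R^d$.

**Table 1** Notation

| Symbol | Meaning |
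|---|---|
| $u,\ v,\ y=u+v$ | The tuple, its noise and its released value |
| $B$ | The sum of $\tilde u_j\tilde u_j^T$ over the other released tuples |
| $b_1\ge\dots\ge b_n$; $\phi_l$ | Eigenvalues and orthonormal eigenvectors of $B$ |
| $\lambda_1\ge\dots\ge\lambda_n$; $e_i$ | The same for $\tilde U^T\tilde U=B+yy^T$ |
| $y_l,\ z_i$ | The coordinates $\phi_l^Ty$ and $e_i^Ty$ |
| $P$ | The orthogonal projection onto $\operatorname{span}(e_1,\dots,e_k)$ |
| $\mathcal S_d,\ \Pi_d$ | $\operatorname{span}(\phi_1,\dots,\phi_d)$ and the orthogonal projection onto it |

**Definition 1** The pair $(B,y)$ is *generic* if the $b_l$ are distinct and every $y_l$ is nonzero.

We use four known facts.

1. (Ky Fan) The sum $\lambda_1+\dots+\lambda_k$ is the maximum of $\operatorname{tr}Q(B+yy^T)$ over orthogonal projections $Q$ of rank $k$.

2. (Rank-one updates [4]) For a generic pair, $\lambda_1>b_1>\lambda_2>\dots>\lambda_n>b_n$, every $z_i$ is nonzero, and
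$$\phi_l^Te_i=\frac{y_lz_i}{\lambda_i-b_l},\qquad \sum_l\frac{y_l^2}{\lambda_i-b_l}=1,\qquad \sum_i\frac{z_i^2}{\lambda_i-b_l}=1.\tag{1}$$

3. (Monge–Ampère measure [9, Chap. 1]) For a convex function $g$ on $\mathbb R^d$, the formula $\mu_g(K)=\operatorname{vol}\partial g(K)$ defines a locally finite Borel measure. It has density $\det D^2g$ on any open set where $g$ is $C^2$. If convex functions $g_j$ converge locally uniformly to $g$, then $\int\psi\,d\mu_{g_j}\to\int\psi\,d\mu_g$ for all continuous $\psi$ of compact support.

4. (Matsuda [12, Theorem 2.1]) Let $m\ge n$ and let $V$ have i.i.d. centered Gaussian entries. Suppose that each singular value of $U'$ is at least the corresponding one of $U$. Then the vector of singular values of $U'+V$ stochastically dominates that of $U+V$.

Fact 4 is needed only for Result 4.

## 3 Spectral analysis of one tuple

### 3.1 The filter as a gradient map

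With $B$ fixed, the estimate of the tuple is
$$\hat u=f(y)=Py.$$
We treat two rules for choosing $k$. Each comes with a number $d$ that does not depend on $y$.

- **Fixed rule.** The rank $k$ is given, and ties between eigenvalues are broken in any measurable way. Put $d=k$.
- **Threshold rule.** A number $\tau$ is given, and $k=\#\{i:\lambda_i\ge\tau\}$. Put $d=\#\{l:b_l\ge\tau\}$. By interlacing, $k\in\{d,d+1\}$.

Strategies 1 and 2 of [8] are threshold rules when the noise eigenvalue is taken from the known noise distribution. We abbreviate $\mathcal S=\mathcal S_d$ and $\Pi=\Pi_d$. Thus $\Pi y$ is the estimate obtained by computing the projection from the other tuples alone.

Put $F_k(y)=\frac12(\lambda_1+\dots+\lambda_k)$. Define
$$F=F_d\quad\text{(fixed rule)},\qquad F=\max_{d\le k\le n}\Big(F_k-\frac{k\tau}2\Big)\quad\text{(threshold rule)}.\tag{2}$$
By Fact 1, $F$ is a maximum of convex functions of the form $\frac12\|Qy\|^2+\text{const}$, and $Q=P$ attains the maximum at $y$. Hence $F$ is convex and $f(y)\in\partial F(y)$.

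### 3.2 The Jacobian

Fix $k$. Wherever $\lambda_k>\lambda_{k+1}$, the derivative of $P$ in the direction $h$ is
$$\sum_{i\le k<j}\frac{e_i^T(hy^T+yh^T)e_j}{\lambda_i-\lambda_j}\,(e_ie_j^T+e_je_i^T).$$
This gives the standard formula (cf. [14])
$$Df=D^2F_k=P+\sum_{i\le k<j}\frac{(z_je_i+z_ie_j)(z_je_i+z_ie_j)^T}{\lambda_i-\lambda_j}\succeq P.\tag{3}$$
It turns out that this matrix can be diagonalized explicitly.

**Result 1 (Jacobian)** Let $(B,y)$ be generic and $1\le k\le n$. Define
$$\gamma(t)=\sum_{i\le k}\frac{z_i^2}{\lambda_i-t},\qquad c_l=\gamma(b_l),\qquad C=\sum_lc_l\phi_l\phi_l^T,\qquad J=2P-I.$$
Then, for the rank $k$ filter,
$$f(y)=Cy,\qquad Df(y)=JCJ.\tag{4}$$
Moreover $C\succeq P$, every $c_l$ is positive, and $c_l\ge1$ for $l\le k$.

*Proof* By (1), $\phi_l^TPy=\sum_{i\le k}z_i\phi_l^Te_i=c_ly_l$, so $f(y)=Cy$. Also by (1),
$$1-c_l=\sum_{j>k}\frac{z_j^2}{\lambda_j-b_l}.$$
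Interlacing now gives $c_l\ge1$ for $l\le k$. For $l>k$, all terms of $\gamma(b_l)$ are positive.

Put $a_{ij}=z_je_i-z_ie_j$. The reflection $J$ fixes $e_i$ for $i\le k$ and negates $e_j$ for $j>k$. So (3) yields
$$J\,Df\,J=P+\sum_{i\le k<j}\frac{a_{ij}a_{ij}^T}{\lambda_i-\lambda_j}\succeq P.$$
By (1),
$$\frac{a_{ij}^T\phi_l}{\lambda_i-\lambda_j}=-\frac{y_lz_iz_j}{(\lambda_i-b_l)(\lambda_j-b_l)}.$$
The double sum therefore factors:
$$\begin{aligned}
J\,Df\,J\phi_l&=P\phi_l-\sum_{j>k}\frac{z_j^2}{\lambda_j-b_l}\sum_{i\le k}\frac{y_lz_i}{\lambda_i-b_l}e_i+\sum_{i\le k}\frac{z_i^2}{\lambda_i-b_l}\sum_{j>k}\frac{y_lz_j}{\lambda_j-b_l}e_j\\
&=P\phi_l-(1-c_l)P\phi_l+c_l(I-P)\phi_l=c_l\phi_l .
\end{aligned}$$
Thus $J\,Df\,J=C$. □

The filter multiplies the $l$th coordinate of the tuple by $c_l$, and these same multipliers are the eigenvalues of its Jacobian. In particular $\det Df=\prod_l(\phi_l^Tf/y_l)$, so at generic points the filter preserves the volume element $\prod_l dy_l/|y_l|$.

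### 3.3 Quantification of privacy

**Definition 2** A tuple is *breached at radius $r$* if $\|\hat u-u\|\le r$.

We bound the probability of a breach conditionally on all other released tuples. Conditioning on all records but one follows the informed adversary model of [2]. The bounds therefore remain valid if the other tuples are unperturbed, or were supplied by the attacker without knowledge of $v$.

## 4 Bound analysis

### 4.1 Lower bound for a tuple

By (4), the filter does not contract the reflected subspace $J\mathcal S_k$. The noise of interest lies in $\mathcal S_k$ itself, where contraction does occur. The next proposition shows that the contractions in all directions together amount to at most one half.

**Proposition 1** Let $(B,y)$ be generic and $1\le d\le k$. Let $H$ be the compression of $D^2F_k(y)$ to $\mathcal S_d$, with eigenvalues $1-\mu_1\le\dots\le1-\mu_d$. Then
$$\sum_i\max(\mu_i,0)\le\tfrac12\qquad\text{and}\qquad\det H\ge\tfrac12 .$$

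*Proof* See Appendix. □

**Result 2 (Tuple bound)** Under either rule, let $B$ be arbitrary with $d\ge1$. For every $w\in\mathcal S^\perp$ and every Borel set $K\subseteq\mathcal S$,
$$\operatorname{vol}_d\{x\in\mathcal S:\ \Pi f(x+w)\in K\}\le2\operatorname{vol}_dK.\tag{5}$$

*Proof* Let $g(x)=F(x+w)$ for $x\in\mathcal S$. We first show that $\mu_g\ge\frac12\operatorname{vol}_d$.

Suppose that the $b_l$ are distinct and that $\phi_l^Tw\ne0$ for all $l>d$. On each open orthant of $\mathcal S$ the pair $(B,x+w)$ is generic, so the functions competing in (2) are real analytic there. Any two of them either coincide on the orthant or agree only on a relatively closed null set. Hence, on an open set of full measure, $g$ is locally equal to $F_k(\cdot+w)$ plus a constant, for some $k\ge d$. Proposition 1 gives $\det D^2g\ge\frac12$ on that set, and Fact 3 gives the claim.

In general, replace $B$ by $B+\epsilon\sum_l(n-l)\phi_l\phi_l^T$ and $w$ by $w+\epsilon\sum_{l>d}\phi_l$, keeping $d$ and $\tau$ fixed in (2). The previous case applies for all small $\epsilon>0$. The resulting functions converge locally uniformly to $g$, so the claim passes to the limit by Fact 3.

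Now $\Pi f(x+w)\in\partial g(x)$, and $g$ is differentiable almost everywhere. Up to a null set, the set in (5) is therefore the Borel set $K'$ of points where $\nabla g$ exists and lies in $K$. Since $\partial g(K')\subseteq K$,
$$\tfrac12\operatorname{vol}_dK'\le\mu_g(K')\le\operatorname{vol}_dK.\qquad\square$$

**Corollary 1** Let $v$ be independent of the other released tuples, condition on them, and assume $d\ge1$. Suppose that the conditional density of $\Pi v$ given $(I-\Pi)v$ is at most $L$. Then $\Pi\hat u$ has a density bounded by $2L$, and for every $a\in\mathbb R^n$,
$$\Pr(\|\hat u-a\|\le r)\le2L\,\omega_dr^d.\tag{6}$$

*Proof* Condition also on $w=(I-\Pi)y$ and apply (5). For (6), let $K$ be the ball of radius $r$ about $\Pi a$ in $\mathcal S$. □

The next corollary covers the three types of Gaussian noise in [8], provided that the covariance is nonsingular.

**Corollary 2** Let $v\sim N(0,\Sigma)$ with $\Sigma\succ0$ be independent of the other released tuples. Condition on them, and assume $d\ge1$. Let the columns of $X$ be an orthonormal basis of $\mathcal S$, and put $\sigma^2=\det(X^T\Sigma^{-1}X)^{-1/d}$. Then, for every $a\in\mathbb R^n$,
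$$\Pr(\|\hat u-a\|\le r)\le\Pr(\sigma\chi_d\le2^{1/d}r)\le2\Pr(\sigma\chi_d\le r).\tag{7}$$
For white noise, $\sigma^2$ is the variance of each entry.

*Proof* Given $(I-\Pi)y$, the vector $X^Ty$ is Gaussian with covariance $(X^T\Sigma^{-1}X)^{-1}$. By (5), the event confines it to a set of volume at most $2\omega_dr^d$. After whitening, this volume is at most $2\omega_d(r/\sigma)^d$. Among sets of a given volume, the centered ball has the largest standard Gaussian measure, which proves the first inequality. The second holds because the Gaussian density decreases with the radius. □

This gives the owner a noise level that requires no knowledge of $U$. Take the fixed rule and white Gaussian noise, and define $\rho$ by $\Pr(\chi_k\le\rho)=\delta/m$. If
$$\sigma\ge2^{1/k}r/\rho,$$
then a union bound shows that, with probability at least $1-\delta$, no tuple is breached at radius $r$.

### 4.2 Lower bound for an entry

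Result 2 says nothing about discrete noise, or about a single attribute. The following inequality covers both. It also applies to shrinkage filters, such as $\varphi(\lambda)=(1-\tau/\lambda)_+$ and singular value soft thresholding.

**Result 3 (Entry bound)** Under either rule, for all $B$, $y$ and $y'$,
$$(f(y)-f(y'))^T(y-y')\ge\tfrac14\,(y-y')^T\Pi\,(y-y').\tag{8}$$
For any nondecreasing $\varphi\ge0$, the filter $f(y)=\varphi(B+yy^T)y$ satisfies (8) with $\varphi(B)$ in place of $\Pi$.

*Proof* We first show that $D^2F_k\succeq\frac14\Pi_k$ at a generic pair. From $C\succeq P$ we get $\|C^{-1/2}P\|\le1$, so $PC^{-1}P\preceq P$. Let $h\in\mathcal S_k$ be a unit vector and put $h'=(I-C^{-1})h$. Since $c_l\ge1$ for $l\le k$, we have $\|h'\|\le1$. By (4),
$$\begin{aligned}
h^T(D^2F_k)^{-1}h&=(2Ph-h)^TC^{-1}(2Ph-h)\\
&\le4h^TPh-4h^TPC^{-1}h+h^TC^{-1}h\\
&=1+h^T(4P-I)h'\le4 .
\end{aligned}$$
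Thus $\|(D^2F_k)^{-1/2}\Pi_k\|\le2$, which is the assertion.

Suppose that the $b_l$ are distinct. A segment with generic endpoints contains finitely many nongeneric points. At these points the derivative of the convex function $F_k$ along the segment can only jump upward. Hence $F_k(y)-\frac18\|\Pi_ky\|^2$ is convex on the segment. By continuity in the endpoints, and by the perturbation of $B$ used for Result 2, this function is convex on $\mathbb R^n$ for every $B$.

Since $\Pi_k\succeq\Pi$ for $k\ge d$, it follows from (2) that $F(y)-\frac18\|\Pi y\|^2$ is convex. It has $f(y)-\frac14\Pi y$ as a subgradient, and monotonicity of subgradients gives (8).

Finally, only the values of $\varphi$ at the eigenvalues of $B$, $B+yy^T$ and $B+y'y'^T$ matter. On this finite set, $\varphi$ is a nonnegative combination of indicators of half-lines $[\tau,\infty)$. Adding the corresponding instances of (8) finishes the proof. □

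**Corollary 3** Let the noise $v_a$ on attribute $a$ be independent of all other entries of $\tilde U$, and condition on those entries. Let $\ell$ be the diagonal entry of $\Pi$, or of $\varphi(B)$, at that attribute, and assume $\ell>0$. For any distribution of $v_a$,
$$\Pr(|\hat u_a-u_a|\le r)\le\sup_t\Pr(t\le v_a\le t+8r/\ell).$$

*Proof* By (8), $\hat u_a$ increases with $v_a$ with slope at least $\ell/4$. So the values of $v_a$ that produce the event form a set of diameter at most $8r/\ell$. □

### 4.3 Mean squared error

When all tuples carry white Gaussian noise and we average over all of it, no constant is lost.

**Result 4 (Mean square bound)** Let $m\ge n$ and let $V$ have i.i.d. $N(0,\sigma^2)$ entries. Under either rule, for every $U$ and every tuple,
$$\mathbb E\|\hat u-u\|^2\ge\sigma^2\,\mathbb E[k].$$

*Proof* See Appendix. □

## 5 Extremal examples

### 5.1 The constants 2 and 1/4

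**Result 5 (Optimality)** For the fixed rule and all $1\le k<n$, the constant 2 in (5) and (6) cannot be lowered, and the constant $1/4$ in (8) cannot be raised.

*Proof* First let $n=2$, $k=1$ and $B=\operatorname{diag}(1,0)$. Given $\theta\in(0,\pi/2)$ and $p>0$, let $y^*=(p,q)^T$, where $q>0$ solves
$$1+p^2-q^2=2pq\cot2\theta .$$
Then $e_1=(\cos\theta,\sin\theta)^T$, and $q\to1$ as $p\to0$. From $f(y^*)=Cy^*$ we find
$$c_2=\sin^2\theta+\frac pq\sin\theta\cos\theta\ \longrightarrow\ \sin^2\theta\qquad(p\to0).$$
By (4), $h=J\phi_2$ is an eigenvector of $Df(y^*)$ with eigenvalue $c_2$. Also $\|\Pi h\|^2=\sin^22\theta$. Thus
$$\frac{h^TDf(y^*)h}{\|\Pi h\|^2}\to\frac1{4\cos^2\theta}.$$
Letting $\theta\to0$ shows that $1/4$ is optimal. For $\theta=\pi/4$ we have $h=\phi_1$ and $c_2\to\frac12$.

For general $k<n$, take $B=\operatorname{diag}(M,\dots,M,1,0,\dots,0)$ with $k-1$ copies of a large number $M$, and place $y^*$ in coordinates $k$ and $k+1$. By (3), $Df(y^*)$ acts on these two coordinates as before. It multiplies each $\phi_l$ with $l<k$ by $1+O(1/M)$. So the argument for $1/4$ is unchanged. For $\theta=\pi/4$, the Jacobian maps $\mathcal S$ onto itself with determinant $\kappa$ arbitrarily close to $\frac12$. The inverse function theorem then shows that 2 is optimal in (5).

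For (6), let $u=a=f(y^*)$ and fix $\eta\in(0,1)$. Let $y-y^*$ be uniform on the product of the ellipsoid
$$\{x\in\mathcal S:\ \|Df(y^*)x\|\le(1-\eta)r\}$$
and a ball of radius $r^2$ in $\mathcal S^\perp$. For small $r$ a breach is certain, while $L\omega_kr^k=\kappa(1-\eta)^{-k}$. This can be made arbitrarily close to $\frac12$. □

The noise in the last example can be centered by mixing in a distant translate of it with small probability. Note also that, for $\theta$ near $\pi/2$, the ranges of $P$ and $\Pi$ are almost orthogonal in one direction. Results 2 and 3 hold there all the same.

### 5.2 Gaussian noise

Let $m>k$, and let $U$ consist of $T$ times the first $k$ coordinate vectors, followed by $m-k$ zero rows. Take the fixed rule and white Gaussian noise, and let $T\to\infty$. Then $P$ converges to the projection onto the first $k$ coordinates. The errors of the zero rows converge, almost surely and in mean square, to independent copies of $\sigma\chi_k$.

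Hence Result 4 is sharp, and the radius in the first inequality of (7) is optimal up to the factor $2^{1/k}$. We do not know whether that factor is needed when the noise is white Gaussian and $a=u$.

## 6 Related work

The spectral attack is due to Kargupta et al. [11] and, in PCA form, to Huang et al. [10]. The lower bound of [8] follows from Mirsky's theorem and holds for every rank $k$ estimate. Our bounds instead use how the estimate responds to the noise.

The closest results on single rows come from leave-one-out perturbation theory [1,7]. Zhang and Zhou [16] bound $\|P-\Pi\|_F$ when the singular value gap of the other tuples is large enough compared with $\|(I-\Pi)y\|$. Tong et al. [15] bound the largest row error from above for low rank data with a gap. Their lower bound applies to all estimators, but concerns the average error on particular hard instances. Results 2 and 3 use the same comparison subspace as the leave-one-out method, but hold for every table, including those where $P$ is far from $\Pi$. We know of no earlier gap-free anti-concentration bound for a row of the truncated SVD.

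Reconstruction bounds from differential privacy [2,5] hold against all attackers. They depend on the privacy parameters of the mechanism and on a prior for the target. Our bounds concern one family of attacks and need neither.

Several of our tools are borrowed. Second derivatives of eigenvalue sums are treated in [14]. The divergence of spectral estimators, and its use in Gaussian integration by parts, appear in [6,13]. The integral representation in Lemma 1 is a standard way to solve a Sylvester equation, and the resulting estimate is a case of the matrix arithmetic–geometric mean inequality [3]. To our knowledge, the identity (4) and the constants derived from it are new.

## 7 Conclusion and future work

A tuple influences the filter that is used to attack it, but this influence can cancel only a limited part of its noise. For a rank or threshold fixed in advance, the worst case costs a factor of 2 in density and a factor of 4 in the slope of an entry, whatever the other tuples are.

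Two questions remain open here. The first is whether $\|\hat u-u\|$ stochastically dominates $\sigma\chi_k$ under white Gaussian noise. Corollary 2 proves this up to the factor $2^{1/k}$, and Result 4 proves the corresponding inequality in mean square. The second is how to bound the probability that several tuples are breached at once.

## Appendix: Proofs

We keep the notation of Result 1. Put
$$N=\{l:c_l<1\},\qquad \Delta=\sum_{l\in N}(1-c_l)\phi_l\phi_l^T.$$
Then $I-C\preceq\Delta$, and $\Delta$ vanishes on $\mathcal S_k$.

**Lemma 1** Let $(B,y)$ be generic. Let $G$ be the restriction of $2\Delta^{1/2}$ to the range of $P$, with singular values $s_1\ge\dots\ge s_k$. Then $\sum_is_i\le1$.

*Proof* On $(-\infty,\lambda_k)$ the function $\gamma$ increases from $0$ to $\infty$. Let $\xi$ be the point of this interval where $\gamma(\xi)=1$. Since $b_k<\lambda_k$ and $\gamma(b_k)\ge1$, we have $\xi\le b_k$. Define
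$$\pi_l=y_l^2\sum_{i\le k}\frac{z_i^2}{(\lambda_i-\xi)(\lambda_i-b_l)} .$$
The second identity in (1) and partial fractions give
$$\sum_l\pi_l=\gamma(\xi)=1,\qquad(\xi-b_l)\pi_l=y_l^2(1-c_l).\tag{9}$$

For $l\ge k$, every term of $\pi_l$ is positive. For $l<k$ we have $\xi<b_l$ and $c_l\ge1$, so $\pi_l\ge0$ by (9). Hence $\sum_{l\in N}\pi_l\le1$. Every $l\in N$ exceeds $k$, so (9) also shows that $\xi>b_l$ for $l\in N$.

By (1), the entries of $G$ that can be nonzero are
$$\phi_l^TGe_i=\frac{2\sqrt{1-c_l}\;y_lz_i}{(\xi-b_l)+(\lambda_i-\xi)}\qquad(l\in N,\ i\le k).$$
Both brackets in the denominator are positive. Therefore $G=2\int_0^\infty\alpha(t)\beta(t)^T\,dt$, where
$$\alpha(t)=\sum_{l\in N}\sqrt{1-c_l}\,y_l\exp(-t(\xi-b_l))\,\phi_l,\qquad\beta(t)=\sum_{i\le k}z_i\exp(-t(\lambda_i-\xi))\,e_i .$$
The triangle inequality for the nuclear norm and (9) give
$$\sum_is_i\le\int_0^\infty2\|\alpha\|\|\beta\|\,dt\le\int_0^\infty\big(\|\alpha\|^2+\|\beta\|^2\big)\,dt=\frac12\sum_{l\in N}\pi_l+\frac12\gamma(\xi)\le1.\qquad\square$$

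*Proof of Proposition 1* Let $h\in\mathcal S_d$ be a unit vector and put $t=\|Ph\|^2$. We bound $1-h^THh$ in two ways. By (3),
$$1-h^THh\le1-t.$$
By (4), and because $\Delta^{1/2}h=0$,
$$1-h^THh=(Jh)^T(I-C)Jh\le\|\Delta^{1/2}(2Ph-h)\|^2=\|GPh\|^2.$$

Fix $i\le d$, and suppose that $h$ is orthogonal to the first $i-1$ right singular vectors of $G$. These vectors lie in the range of $P$, so $Ph$ is orthogonal to them too. Hence $\|GPh\|^2\le s_i^2t$. We have imposed at most $i-1$ linear conditions on $h$, so the Courant–Fischer theorem gives
$$\mu_i\le\max_{0\le t\le1}\min(1-t,\ s_i^2t)=\frac{s_i^2}{1+s_i^2}\le\frac{s_i}2 .$$
Lemma 1 now gives $\sum_i\max(\mu_i,0)\le\frac12$ and
$$\det H\ge\prod_{i\le d}\Big(1-\frac{s_i}2\Big)\ge1-\frac12\sum_is_i\ge\frac12.\qquad\square$$

*Proof of Result 4* Since $\hat u-u=v-(I-P)y$ and $\hat u^T(I-P)y=0$,
$$\|\hat u-u\|^2=(\hat u-u)^Tv+u^T(I-P)y.\tag{10}$$
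We bound the expectations of the two terms separately.

Almost surely the $\lambda_i$ are distinct and differ from $\tau$. Then $k$ is locally constant, $f$ is locally smooth, and $\operatorname{tr}Df\ge k$ by (3). Because $f$ is a subgradient of a convex function, each coordinate of $f$ is nondecreasing in the corresponding coordinate of $y$. In Gaussian integration by parts, the singular part of its derivative thus contributes a nonnegative amount. Since $\|f(y)\|\le\|y\|$, there are no boundary terms, and
$$\mathbb E[(\hat u-u)^Tv]\ge\sigma^2\,\mathbb E\operatorname{tr}Df\ge\sigma^2\,\mathbb E[k].$$

For the second term, put $\psi(\tilde U)=\sum_{j>k}\lambda_j$ under the fixed rule, and $\psi(\tilde U)=\sum_j\min(\lambda_j,\tau)$ under the threshold rule. In both cases $\psi$ is a nondecreasing function of the singular values. It is locally Lipschitz, and its gradient is $2\tilde U(I-P)$ almost everywhere.

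Let $U_t$ be obtained from $U$ by multiplying the tuple $u$ by $1+t$. For $t\ge0$ we have $U_t^TU_t\succeq U^TU$, so Fact 4 gives $\mathbb E\psi(U_t+V)\ge\mathbb E\psi(U+V)$. The gradient of $\psi$ grows at most linearly, so we may differentiate under the expectation:
$$0\le\frac{d}{dt}\Big|_{t=0}\mathbb E\psi(U_t+V)=2\,\mathbb E[u^T(I-P)y].$$
Taking expectations in (10) completes the proof. □

## References

1. Abbe E, Fan J, Wang K, Zhong Y (2020) Entrywise eigenvector analysis of random matrices with low expected rank. Ann Stat 48(3):1452–1474
2. Balle B, Cherubin G, Hayes J (2022) Reconstructing training data with informed adversaries. In: IEEE symposium on security and privacy
3. Bhatia R, Davis C (1993) More matrix forms of the arithmetic-geometric mean inequality. SIAM J Matrix Anal Appl 14(1):132–136
4. Bunch JR, Nielsen CP, Sorensen DC (1978) Rank-one modification of the symmetric eigenproblem. Numer Math 31:31–48
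5. Cairney-Leeming M, Bombari S, Mondelli M (2026) A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344
6. Candès EJ, Sing-Long CA, Trzasko JD (2013) Unbiased risk estimates for singular value thresholding and spectral estimators. IEEE Trans Signal Process 61(19):4643–4657
7. Chen Y, Chi Y, Fan J, Ma C (2021) Spectral methods for data science: a statistical perspective. Found Trends Mach Learn 14(5):566–806
8. Guo S, Wu X, Li Y (2008) Determining error bounds for spectral filtering based reconstruction methods in privacy preserving data mining. Knowl Inf Syst 17:217–240
9. Gutiérrez CE (2001) The Monge–Ampère equation. Birkhäuser, Boston
10. Huang Z, Du W, Chen B (2005) Deriving private information from randomized data. In: Proceedings of ACM SIGMOD, pp 37–48
11. Kargupta H, Datta S, Wang Q, Sivakumar K (2005) Random-data perturbation techniques and privacy-preserving data mining. Knowl Inf Syst 7(4):387–414
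12. Matsuda T. Stochastic monotonicity of noncentral Wishart eigenvalues. Preprint, arXiv:2612.44485
13. Mukherjee A, Chen K, Wang N, Zhu J (2015) On the degrees of freedom of reduced-rank estimators in multivariate regression. Biometrika 102(2):457–477
14. Overton ML, Womersley RS (1995) Second derivatives for optimizing eigenvalues of symmetric matrices. SIAM J Matrix Anal Appl 16(3):697–718
15. Tong XT, Wang W, Wang Y (2023) Uniform error bound for PCA matrix denoising. arXiv:2306.12690
16. Zhang AY, Zhou HH (2022) Leave-one-out singular subspace perturbation analysis for spectral clustering. arXiv:2205.14855
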